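\documentclass[a4paper,conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\rv}[1]{\mathsf{#1}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}

\begin{document}
\title{Capacity Segments of Parallel Gaussian Channels With Independent States and a Helper:\\ A Short Geometric Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two Gaussian links are disturbed by independent Gaussian states, which only a common helper knows, noncausally. For each user, Dikshtein, Duan, Liang and Shamai determined a segment of the capacity region boundary in two parameter regimes, one with full and one with partial state cancellation. We give a short, self-contained proof of their theorem. The helper quantizes the direction of one state, each receiver applies a distance test, and the only exponential estimate is the area of a spherical cap. In the partial cancellation regime we read the published statement with the cancellation coefficients that maximize the outer bound and, for the second user, with all the dirty paper power assigned to that user. Examples show that the statement is false if either condition is dropped.
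\end{abstract}

\section{Introduction}
We study two transmitter--receiver pairs on separate Gaussian links, each disturbed by its own additive state. A helper knows both state sequences in advance, knows neither message, and sends one signal that reaches both receivers. The states may represent, for example, the downlink signals of two base stations that interfere with two device-to-device links \cite{ddls}.

Coding with state information at the encoder was introduced by Shannon \cite{sh58} and extended to noncausal information by Gel'fand and Pinsker \cite{gp}. Costa \cite{costa} showed that an additive Gaussian state costs nothing if the node that holds the message knows it. Mallik and Koetter \cite{mk} gave the state to a separate helper. Their model is a special case of the multiple access channel with one informed encoder, for which Kotagiri and Laneman \cite{kl} combined dirty paper coding with direct cancellation. Lattice schemes for that channel appear in \cite{pzek}, and outer bounds in \cite{zaidi,yang}. Sun et al.\ \cite{sun} found the capacity of a single link with a helper in two parameter regimes; see also \cite[Ch.~2]{thesis}.

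Parallel links were treated in \cite{duan} for infinite state power. For finite state power, Dikshtein, Duan, Liang and Shamai \cite[Theorem~1]{ddls} characterized segments of the capacity region boundary, and they continued this study in \cite{mimo}. The proof in \cite{ddls} establishes a Marton-type inner bound for finite alphabets by covering and packing arguments. It then substitutes Gaussian variables with eight free parameters and compares the result with an outer bound obtained by estimating both states. The single-link proof in \cite{thesis} also passes through a finite-alphabet theorem.

Our contribution is a simpler proof of \cite[Theorem~1]{ddls}. Each segment lies where one user's rate is largest, so the helper may serve that user alone, and the converse needs only one state. What remains is a construction in a plane, with one correlation coefficient and one angle. It works directly on the Gaussian channel and meets the power constraints exactly. It needs no Marton coding, no joint typicality lemmas and no passage from finite to continuous alphabets. In the partial cancellation regime, the statement in \cite{ddls} leaves the cancellation coefficients unspecified and allows any power split. We take the maximizing coefficients and, for the second user, the split $\gamma=0$ used in the derivation there. Remark~\ref{rem:source} gives the exact correspondence, and Section~\ref{sec:num} shows that neither condition can be dropped.

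The ingredients have earlier sources. The scheme is a geometric form of the one in \cite{kl,sun}, and the two regimes are those of \cite{sun}. Spherical codes and cap estimates go back to Shannon \cite{sh59}, and Lapidoth \cite{lap} used them with non-Gaussian noise. Selecting a codeword by its angle to a known sequence appears in \cite{cl,lt,lwy}. Our handling of the unselected codewords follows an idea in \cite{lt}. The converse is the linear estimation argument of \cite{ddls}, which extends \cite{mk}, reduced to one state.

\section{Notations and Problem Formulation}
Sans-serif letters denote random variables and random vectors. Norms and inner products are Euclidean, and logarithms are to base two. Over $n$ channel uses, receiver $k\in\{1,2\}$ observes
\[
\rv Y_k=\eta_k\rv X_0+\rv X_k+\rv S_k+\rv Z_k\in\mathbb R^n ,
\]
where $\rv S_k\sim\mathcal N(0,Q_kI_n)$ and $\rv Z_k\sim\mathcal N(0,I_n)$. The input $\rv X_k$ is a function of a message $\rv M_k$, uniform on $[1:2^{nR_k}]$. The helper's input $\rv X_0$ is a function of $(\rv S_1,\rv S_2)$. Messages, states and noises are mutually independent. The inputs satisfy $\Ex\|\rv X_i\|^2\le nP_i$ for $i=0,1,2$, and all $P_i$ and $Q_k$ are positive. Replacing $\rv Y_k$ by $-\rv Y_k$ if necessary, we take $\eta_k\ge0$.

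A rate pair is achievable if each receiver can recover its own message with average error probability tending to zero. The capacity region $\mathcal C$ is the closure of the set of achievable pairs. Let $R_k^*$ be the largest value of $R_k$ in $\mathcal C$.

From now on we fix a user $k$, write $j$ for the other user, and put $P=P_k$. For $\rho\in[-1,1]$ let
\[
a=(1-\rho^2)\eta_k^2P_0,\qquad D=\bigl(\sqrt{Q_k}+\rho\eta_k\sqrt{P_0}\bigr)^2,\qquad N=1+a+D .
\]
If the helper uses full power and has correlation $\rho$ with $\rv S_k$, then the disturbance at receiver $k$ has power $N$. Of this, $D$ lies along the state and $a$ comes from the rest of the helper's signal. We also define
\[
F_k(\rho)=\frac12\log\frac{(1+a)(P+N)}{N},\qquad
r_j=\frac12\log\Bigl(1+\frac{P_j}{\eta_j^2P_0+Q_j+1}\Bigr)>0 .
\]

\section{Main Results}
\subsection{Outer and Inner Bounds}
We begin with the converse.

\begin{proposition}\label{prop:outer}
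The largest rate of user $k$ satisfies
\[
R_k^*\le\min\Bigl\{\max_{\rho\in[-1,1]}F_k(\rho),\ \frac12\log(1+P)\Bigr\}.
\]
\end{proposition}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:outer}.
\end{IEEEproof}

For an angle $\theta\in(0,\pi/2]$ let
\[
\lambda=\sqrt D\cos\theta+\sqrt a\sin\theta,\qquad
\sigma^2=N-\lambda^2=1+\bigl(\sqrt D\sin\theta-\sqrt a\cos\theta\bigr)^2 .
\]

\begin{proposition}\label{prop:inner}
For every $\rho\in[-1,1]$ and $\theta\in(0,\pi/2]$, the region $\mathcal C$ contains all nonnegative pairs with $R_k\le\min\{f,g\}$ and $R_j\le r_j$, where
\[
f=\frac12\log\frac{(P+N)\sin^2\theta}{\sigma^2},\qquad
g=\frac12\log\frac{P+\sigma^2}{\sigma^2}.
\]
\end{proposition}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:inner}.
\end{IEEEproof}

The picture behind these rates is as follows. A random list of $(\sin\theta)^{-n}$ directions contains one at an angle of about $\theta$ from the state. The helper transmits in the plane of that direction and the state. The disturbance then has component $\lambda\sqrt n$ along the selected direction, and power $\sigma^2$ remains when this component is removed. A receiver that knew the direction could decode at rate $g$. Having to search the list imposes the further limit $f$. The other receiver treats its whole disturbance as noise.

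\subsection{Capacity Region Characterization}
Since $P+\sigma^2=P+N-\lambda^2$,
\begin{equation}\label{eq:sign}
g-f\quad\text{has the sign of}\quad (P+N)\cos^2\theta-\lambda^2 .
\end{equation}
We choose one angle for each term of the outer bound.

\emph{Partial cancellation.} Suppose that
\begin{equation}\label{eq:A}
D(P+N)\ge N^2\qquad\text{or}\qquad a=0<D. \tag{A}
\end{equation}
Then $D>0$. If $a=0$, the angle $\theta=\pi/2$ gives $\sigma^2=N$ and $f=g=F_k(\rho)$. If $a>0$, take $\tan\theta=(1+a)/\sqrt{aD}$. Then $\lambda=N\cos\theta/\sqrt D$, so $f\le g$ by \eqref{eq:sign}. Moreover $\sigma^2=1+(\cos^2\theta)/a$, and hence
\[
\frac{\sigma^2}{\sin^2\theta}=1+\frac{1+a}{a}\cot^2\theta=1+\frac D{1+a}=\frac N{1+a}.
\]
Thus $f=F_k(\rho)$. In both cases $\sigma^2>1$, so
\begin{equation}\label{eq:rateA}
\min\{f,g\}=F_k(\rho)<\tfrac12\log(1+P).
\end{equation}

\emph{Full cancellation.} Suppose instead that
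\begin{equation}\label{eq:C}
D(P+N)\le(N-1)^2. \tag{C}
\end{equation}
If $D=0$, take $\theta=\pi/2$. If $D>0$, then \eqref{eq:C} forces $a>0$, and we take $\tan\theta=\sqrt{a/D}$, which gives $\lambda=(N-1)\cos\theta/\sqrt D$. In both cases $\sigma^2=1$, and $f\ge g$ by \eqref{eq:sign}. Therefore
\begin{equation}\label{eq:rateC}
\min\{f,g\}=\tfrac12\log(1+P).
\end{equation}

These two computations give the theorem.

\begin{theorem}\label{thm}
For $k\in\{1,2\}$, let $\mathcal A_k$ be the set of channel parameters for which \eqref{eq:A} holds at some maximizer $\rho$ of $F_k$. Let $\mathcal C_k$ be the set for which \eqref{eq:C} holds at some $\rho\in[-1,1]$, and let $\mathcal B_k=(\mathcal A_k\cup\mathcal C_k)^c$. These three sets partition the parameters, and
\begin{align*}
R_k^*&=\max_\rho F_k(\rho)<\tfrac12\log(1+P_k)&&\text{on }\mathcal A_k,\\
R_k^*&=\tfrac12\log(1+P_k)&&\text{on }\mathcal C_k .
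\end{align*}
On $\mathcal A_k\cup\mathcal C_k$, the boundary of $\mathcal C$ contains the segment $\{R_k=R_k^*,\ 0\le R_j\le r_j\}$.
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:rateA} or \eqref{eq:rateC}, Proposition~\ref{prop:inner} attains the stated value of $R_k$ together with every $R_j\in[0,r_j]$. By Proposition~\ref{prop:outer}, no point of $\mathcal C$ has a larger $R_k$. The strict inequality shows that $\mathcal A_k$ and $\mathcal C_k$ are disjoint.
\end{IEEEproof}

As in \cite{ddls}, nothing is asserted on $\mathcal B_k$. The next remark translates the notation of that paper.

\begin{remark}\label{rem:source}
In \cite{ddls} the two regimes are defined by the test $f_k\le g_k$ at a coefficient vector $\overline\alpha_k^a$ and the test $f_k\ge g_k$ at a vector $\overline\alpha_k^b$. The tests depend on a power split $\gamma=1-\overline\gamma\in[0,1]$ and on cancellation coefficients $\overline\beta=(\beta_1,\beta_2)$ with $P_0'=P_0-\beta_1^2Q_1-\beta_2^2Q_2\ge0$. Put $\rho=\beta_k\sqrt{Q_k/P_0}$ and
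\begin{equation}\label{eq:primes}
(a',D',\nu)=\begin{cases}
\bigl(\gamma\eta_1^2P_0',\ \ D+\eta_1^2\beta_2^2Q_2,\ \ 1+\overline\gamma\eta_1^2P_0'\bigr),&k=1,\\[2pt]
\bigl(\overline\gamma\eta_2^2P_0',\ \ D+\eta_2^2(\beta_1^2Q_1+\gamma P_0'),\ \ 1\bigr),&k=2.
\end{cases}
\end{equation}
These are the powers of the dirty paper signal, the interference it is coded against, and the remaining noise. They sum to $N$. The vectors $\overline\alpha_k^a$ and $\overline\alpha_k^b$ multiply that interference by $\alpha=a'/(a'+\nu)$ and by $\alpha=1$, respectively. Let $s=a'+\alpha^2D'$ and $c=a'+\alpha D'$. The functions of \cite{ddls}, which are nondegenerate for $a'>0$, are\footnote{The general formula for $f_k$ in \cite{ddls} has $\gamma$ in the numerator for both users. For $k=2$ it should be $\overline\gamma$, in agreement with equation (12) there.}
\begin{equation}\label{eq:fg}
f_k=\frac12\log\frac{(P+N)a'}{Ns-c^2},\qquad g_k=\frac12\log\frac{(P+N)s-c^2}{Ns-c^2}.
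\end{equation}
So $g_k-f_k$ has the sign of $\alpha^2D'(P+N)-c^2$. We have $c=\alpha N$ in the first test and $c=N-\nu$ in the second. The tests therefore read
\begin{equation}\label{eq:tests}
D'(P+N)\ge N^2\qquad\text{and}\qquad D'(P+N)\le(N-\nu)^2 .
\end{equation}
Since $D'\ge D$ and $1\le\nu\le N$, the second test implies \eqref{eq:C} for every $\overline\beta$ and $\gamma$.

Under the first test, the rate asserted in \cite{ddls} is $\frac12\log[(1+\eta_k^2P_0')(P+N)/N]$, which is also the first term of the outer bound there. We take $\overline\beta$ to maximize it, as is done explicitly for a single state in \cite[Sec.~2.3]{thesis}. Since $N$ does not depend on $\beta_j$, this means that $\beta_j=0$ and $\rho$ maximizes $F_k$. Then $D'=D$ for $k=1$ and every $\gamma$, and for $k=2$ and $\gamma=0$. In these cases the first test implies \eqref{eq:A}, and the asserted rate is $\max_\rho F_k(\rho)$. With this reading, Theorem~\ref{thm} contains \cite[Theorem~1]{ddls}, together with the limiting case $a=0$.
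\end{remark}

\subsection{Numerical Results}\label{sec:num}
Let $\eta_1=\eta_2=1$. For $(P_0,P_k,Q_k)=(50,5,100)$, condition \eqref{eq:C} holds at $\rho=0$, so $R_k^*=\frac12\log6$. For $(P_0,P_k,Q_k)=(2,5,12)$, the maximizer is $\rho\approx-0.14$. There $D(P+N)\approx198$ and $N^2\approx185$, so \eqref{eq:A} holds and $R_k^*\approx1.01$ bits. Two further examples justify the reading in Remark~\ref{rem:source}.

\emph{The coefficients $\overline\beta$ cannot be arbitrary.} Let $k=1$ and $(P_0,P_1,Q_1)=(1,100,4)$. Every $\rho$ has $D\ge1$ and $N\le10$, so $D(P+N)\ge N^2$ always holds. In particular, $\overline\beta=0$ passes the first test, with asserted rate $F_1(0)=\frac12\log(106/3)$. But by \eqref{eq:rateA}, the larger rate $F_1(-1)=\frac12\log51$ is attained together with $r_2$. The line $R_1=F_1(0)$ therefore meets the interior of the convex set $\mathcal C$ and contains no boundary segment.

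\emph{The split $\gamma$ cannot be arbitrary for $k=2$.} Let $(P_0,P_2,Q_2)=(4,2,16)$ and $\gamma=0.99$. Then $5\le N\le37$ and $D'\ge\gamma(N-1)$. On this range $0.99(N-1)(N+2)\ge N^2$, so the first inequality in \eqref{eq:tests} holds for every $\overline\beta$. Yet the maximizing $\overline\beta$ has asserted rate at least $F_2(0)>\frac12\log5$. This exceeds the state-free capacity $\frac12\log3$.

\section{Conclusion}
The capacity segments of \cite{ddls}, read as in Remark~\ref{rem:source}, follow from a short entropy calculation and the area of a spherical cap. Apart from the case $a=0$, the two regimes arise from comparing $D(P+N)$ with $N^2$ and with $(N-1)^2$. The finite-alphabet inner bound of \cite{ddls} and the coupling of the two rates in its outer bound are not needed for the theorem, and we have not reproved them.

\appendices
\section{Proof of Proposition~\ref{prop:outer}}\label{app:outer}
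By symmetry let $k=1$. We may assume $\Ex\rv X_0=0$, since removing the mean does not increase the power and the receivers can restore it. Let $\rho=\Ex\langle\rv X_0,\rv S_1\rangle/(n\sqrt{P_0Q_1})\in[-1,1]$ and $\beta=\rho\sqrt{P_0/Q_1}$. The disturbance
\[
\rv W=\rv Y_1-\rv X_1=\eta_1(\rv X_0-\beta\rv S_1)+(1+\eta_1\beta)\rv S_1+\rv Z_1
\]
has mean zero and is independent of $\rv M_1$. Its three terms are orthogonal for the inner product $\Ex\langle\cdot,\cdot\rangle$. Their mean squared norms are $n\tilde a$, $nD$ and $n$, for some $\tilde a\in[0,a]$. Let $\tilde N=1+\tilde a+D$, and let $\kappa\rv W$ be the orthogonal projection of $\rv S_1$ onto $\rv W$. Then
\begin{equation}\label{eq:moments}
\Ex\|\rv Y_1\|^2\le n(P+\tilde N),\qquad
\Ex\|\rv S_1-\kappa\rv W\|^2=nQ_1\Bigl(1-\frac D{\tilde N}\Bigr)=nQ_1\frac{1+\tilde a}{\tilde N}.
\end{equation}
Since $h(\rv W|\rv S_1)\ge h(\rv W|\rv S_1,\rv S_2)=h(\rv Z_1)$,
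\[
h(\rv W)=h(\rv S_1)+h(\rv W|\rv S_1)-h(\rv S_1|\rv W)\ge h(\rv S_1)+h(\rv Z_1)-h(\rv S_1-\kappa\rv W).
\]
The Gaussian maximum entropy bound and \eqref{eq:moments} now give
\begin{align*}
I(\rv M_1;\rv Y_1)=h(\rv Y_1)-h(\rv W)
&\le\bigl[h(\rv Y_1)-h(\rv Z_1)\bigr]+\bigl[h(\rv S_1-\kappa\rv W)-h(\rv S_1)\bigr]\\
&\le\frac n2\log(P+\tilde N)+\frac n2\log\frac{1+\tilde a}{\tilde N}\le nF_1(\rho).
\end{align*}
The last step holds because both logarithms are nondecreasing in $\tilde a$. We also have
\[
I(\rv M_1;\rv Y_1)\le I(\rv M_1;\rv Y_1|\rv S_1,\rv S_2)=I(\rv M_1;\rv X_1+\rv Z_1)\le\tfrac n2\log(1+P).
\]
Fano's inequality, $nR_1\le I(\rv M_1;\rv Y_1)+o(n)$, yields both bounds. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:inner}}\label{app:inner}
Let $p_n(\varphi)$ be the fraction of the unit sphere in $\mathbb R^n$ that lies within angle $\varphi$ of a given point. The following estimate is classical \cite{sh59}.

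\begin{lemma}\label{lem}
For fixed $\varphi\in(0,\pi/2]$, we have $p_n(\varphi)^{1/n}\to\sin\varphi$. For fixed $0<b<B$,
\[
\Pr\{\|y-\rv G\|^2\le nb\}\le2^{o(n)}(b/B)^{n/2},
\]
uniformly over rotation-invariant random vectors $\rv G$ and points $y$ with $\|y\|^2\ge nB$.
\end{lemma}
\begin{IEEEproof}
We have $p_n(\varphi)=\int_0^\varphi\sin^{n-2}t\,dt\big/\int_0^\pi\sin^{n-2}t\,dt$. The $n$th root of each integral tends to the maximum of $\sin t$ on its interval. For the second claim, every point within distance $\sqrt{nb}$ of $y$ is nonzero and makes an angle of at most $\arcsin\sqrt{b/B}$ with $y$.
\end{IEEEproof}

Let $k=1$ and $K=\eta_2^2P_0+Q_2+1$. Since $\mathcal C$ is closed and $f,g$ are continuous in $\theta$, we may assume $\theta<\pi/2$, $R_1<\min\{f,g\}$ and $R_2<r_2$. (If $R_1=0$, only the analysis of receiver 2 is needed.)

\textbf{Codebook Generation.} For $i=1,2$, draw $2^{nR_i}$ codewords $\rv X_i(m)$ uniformly from the sphere of radius $\sqrt{nP_i}$. Draw a list of $L=\lceil(\sin\theta)^{-n}\rceil$ uniform unit vectors $\rv U(1),\dots,\rv U(L)$. All draws are independent.

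\textbf{Encoding.} Transmitter $i$ sends $\rv X_i(\rv M_i)$. Let $\rv E=\pm\rv S_1/\|\rv S_1\|$, with the minus sign exactly when $\sqrt{Q_1}+\rho\eta_1\sqrt{P_0}<0$. The helper selects the list vector $\rv U(\rv J)$ that makes the smallest angle $\Theta$ with $\rv E$. Write $\rv U(\rv J)=\rv E\cos\Theta+\rv V\sin\Theta$, where $\rv V$ is a unit vector orthogonal to $\rv E$. The helper sends
\[
\rv X_0=\sqrt{nP_0}\Bigl(\rho\,\frac{\rv S_1}{\|\rv S_1\|}+\sqrt{1-\rho^2}\,\rv V\Bigr).
\]
All three inputs meet their power constraints with equality.

\textbf{Decoding.} Fix $0<\delta<\frac12\min\{P_1,P_2\}$. Receiver 1 accepts $m$ if
\[
\|\rv Y_1-\rv X_1(m)-\lambda\sqrt n\,\rv U(\ell)\|^2\le n(\sigma^2+\delta)\quad\text{for some }\ell .
\]
Receiver 2 accepts $m$ if $\|\rv Y_2-\rv X_2(m)\|^2\le n(K+\delta)$. Each receiver outputs the accepted message if there is exactly one.

\textbf{Analysis of the probability of error.} Limits of random quantities are in probability. For $0<\varphi<\theta<\psi<\pi/2$, Lemma~\ref{lem} gives
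\[
\Pr\{\Theta\le\varphi\}\le Lp_n(\varphi)\to0,\qquad
\Pr\{\Theta>\psi\}=(1-p_n(\psi))^L\le e^{-Lp_n(\psi)}\to0 .
\]
Thus $\Theta\to\theta$. Since also $\|\rv S_1\|^2/n\to Q_1$,
\begin{equation}\label{eq:decomp}
\rv Y_1=\rv X_1(\rv M_1)+\sqrt{nD}\,\rv E+\sqrt{na}\,\rv V+\rv Z_1+o(\sqrt n),\qquad
\rv U(\rv J)=\rv E\cos\theta+\rv V\sin\theta+o(1).
\end{equation}
The vectors $\rv X_1(\rv M_1),\rv X_2(\rv M_2),\rv Z_1,\rv Z_2,\rv S_2$ are rotation invariant, mutually independent, and independent of $(\rv E,\rv V)$. The inner product of a uniform unit vector with an independent unit vector has mean square $1/n$. Hence these five vectors are asymptotically orthogonal to one another and to $\rv E$ and $\rv V$. Expanding the squares and using the law of large numbers, we obtain
\begin{gather*}
\tfrac1n\|\rv Y_1\|^2\to P+N,\qquad
\tfrac1n\|\rv Y_1-\lambda\sqrt n\,\rv U(\rv J)\|^2\to P+\sigma^2,\qquad
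\tfrac1n\|\rv Y_1-\rv X_1(\rv M_1)-\lambda\sqrt n\,\rv U(\rv J)\|^2\to\sigma^2,\\
\tfrac1n\|\rv Y_2\|^2\to P_2+K,\qquad
\tfrac1n\|\rv Y_2-\rv X_2(\rv M_2)\|^2\to K .
\end{gather*}
Let $\mathcal G$ be the event that $\Theta\le\pi/2$ and that these five quantities are within $\delta$ of their limits. Then $\Pr(\mathcal G)\to1$, and on $\mathcal G$ both transmitted messages are accepted.

Now condition on the states, noises, messages, transmitted codewords, $\rv J$ and $\rv U(\rv J)$. These determine both outputs and whether $\mathcal G$ occurs. Suppose that it does. The unsent codewords are still uniform. Each $\rv U(\ell)$ with $\ell\ne\rv J$ is independent of them and uniform outside the cap of angle $\Theta$ around $\rv E$. That cap covers at most half of the sphere, so we may treat $\rv U(\ell)$ as uniform on the whole sphere at the cost of a factor $2$ in probability.

A wrong message $m$ can be accepted in three ways. We apply Lemma~\ref{lem} to each, with the following choices.
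\[
\begin{array}{l|l|l|l|l}
 &y&\rv G&b&B\\ \hline
\text{receiver 1, }\ell=\rv J&\rv Y_1-\lambda\sqrt n\,\rv U(\rv J)&\rv X_1(m)&\sigma^2+\delta&P+\sigma^2-\delta\\
\text{receiver 1, }\ell\ne\rv J&\rv Y_1&\rv X_1(m)+\lambda\sqrt n\,\rv U(\ell)&\sigma^2+\delta&P+N-\delta\\
\text{receiver 2}&\rv Y_2&\rv X_2(m)&K+\delta&P_2+K-\delta
\end{array}
\]
By the union bound, the conditional error probability is at most
\[
2^{o(n)}\left[2^{nR_1}\Bigl(\frac{\sigma^2+\delta}{P+\sigma^2-\delta}\Bigr)^{n/2}
+2L\,2^{nR_1}\Bigl(\frac{\sigma^2+\delta}{P+N-\delta}\Bigr)^{n/2}
+2^{nR_2}\Bigl(\frac{K+\delta}{P_2+K-\delta}\Bigr)^{n/2}\right].
\]
For small $\delta$ the three terms vanish exponentially, because $R_1<g$, $R_1<f$ and $R_2<r_2$, respectively. The error probability averaged over the draws thus tends to zero, and so does that of some sequence of deterministic codes. \hfill$\blacksquare$

\begin{remark}
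The theorem of \cite{ddls} does not specify the lengths of its segments, but the two-layer inner bound there can give longer ones than Theorem~\ref{thm}. Although this is not needed above, the rate pairs obtained there with $\overline\alpha_k^a$ and $\overline\alpha_k^b$ follow by running our construction twice.

Let $\rv B=\beta_1\rv S_1+\beta_2\rv S_2$. Using independent lists with angles $\theta_1$ and $\theta_2$, construct $\rv V_1$ and then $\rv V_2$ as above, taking for $\rv E$ the directions of
\[
\rv T_1=\rv S_1+\eta_1\rv B\qquad\text{and}\qquad
\rv T_2=\rv S_2+\eta_2\bigl(\rv B+\sqrt{n\gamma P_0'}\,\rv V_1\bigr).
\]
If $\rv T_k=0$, use any fixed direction. The helper sends $\rv B+\sqrt{n\gamma P_0'}\,\rv V_1+\sqrt{n\overline\gamma P_0'}\,\rv V_2$, rescaled to norm $\sqrt{nP_0}$.

Given the states and the earlier vectors, $\rv V_k$ is by symmetry uniform among the unit vectors orthogonal to its $\rv E$. It is therefore asymptotically orthogonal to all of them. Hence the scaling factor tends to one, and \eqref{eq:decomp} holds at each receiver with the powers $(a,D,1)$ replaced by $(a',D',\nu)$ from \eqref{eq:primes}. At receiver 1 the term in $\rv V_2$ counts as noise. The outputs depend on each list only through its selected vector, so the analysis of receiver 1 applies to both receivers. For $a'>0$, the choice $\cot\theta_k=\alpha\sqrt{D'/a'}$ gives $\sin^2\theta_k=a'/s$ and $\sigma^2=N-c^2/s$. Then $f$ and $g$ are exactly $f_k$ and $g_k$ in \eqref{eq:fg}.
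\end{remark}

\end{document}
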